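# A Sharp Consistency Threshold for the Spline Mean Estimator in Generalized Gaussian Process Functional Regression with Analytic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalized Gaussian process functional regression, the common mean is expanded in B-splines and estimated with the covariance hyper-parameters by marginal likelihood. Wang and Shi (2014) left the consistency of this estimator open. We settle the question for $M$ curves observed at $n$ equally spaced points, where $M,n\to\infty$ at arbitrary relative rates. The response is binomial, Poisson or normal with known variance, and the link is canonical. The kernel belongs to a compact family of analytic kernels with a spectral lower bound, such as squared exponential kernels. The splines have order $r\ge2$ and $D\le n^{1/3}$ equal knot intervals, and the mean is infinitely differentiable and not a polynomial of degree below $r$. For both the exact likelihood and its Laplace approximation, the estimator is consistent if and only if $D/n^{1/(2r)}\to\infty$, however fast $M$ grows. At the threshold it has an explicit non-vanishing bias. Below the threshold it degenerates to a single polynomial of degree below $r$. If $D$ is chosen by BIC, the estimator is consistent if and only if $n=o\{(M/\log M)^{2r}\}$. Thus denser sampling of the curves can destroy consistency.

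## 1 Introduction

Consider $M$ independent curves whose responses follow an exponential family with cumulant function $b$ and satisfy
$$
E(z_m(t)\mid\tau_m)=b'(\mu(t)+\tau_m(t)),\qquad \tau_m\sim GP(0,k_\theta),\qquad m=1,\ldots,M. \tag{1}
$$
The mean $\mu$ is shared by all curves, and the Gaussian process $\tau_m$ describes the $m$-th one. This is the basic form of the generalized Gaussian process functional regression (GGPFR) model of Wang and Shi (2014), which extends the normal model of Shi et al. (2007). Wang and Shi represent $\mu$ by cubic B-splines and use a squared exponential kernel with a linear term. They maximize a Laplace approximation to the marginal likelihood and choose the number of basis functions by BIC. Their information consistency theorem takes $\mu$ as known, and their Remark A.2 poses the consistency of its estimator as an open problem.

Earlier work suggests that any slowly increasing number of knots should suffice. For additive errors, mean estimators that ignore the covariance are well understood; see Li and Hsing (2010), Cai and Yuan (2011), Cao et al. (2012) and Yan and Yao (2023). Hall et al. (2008) developed moment-based estimators for latent Gaussian processes. For bounded cluster sizes, Zhu et al. (2008) showed that the leading bias of a marginal regression spline does not depend on the working correlation. The recent likelihood theory of Qaqish et al. (2026) for the squared exponential kernel concerns covariance parameters and normal responses. These results do not cover a growing spline space fitted by the likelihood of (1) to densely observed curves.

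The aim of this paper is to determine exactly when that fit is consistent. The answer is governed by
$$
\lambda=n/D^{2r},
$$
where $n$ is the number of points per curve, $D$ is the number of knot intervals and $r$ is the spline order.

The mechanism is as follows. A spline approximating a smooth function leaves a ripple of size $D^{-r}$. An analytic Gaussian process cannot reproduce this ripple, so it costs about $\lambda$ in log-likelihood per curve. A smooth error in the mean can instead be absorbed by the $\tau_m$. The likelihood therefore accepts a smooth error in exchange for a smaller ripple. Both costs are proportional to $M$, so more curves do not change the balance.

The closest statistical result known to us is that of Bolin and Wallin (2024). They showed that, in Gaussian spatial regression, the generalized least squares coefficient of an overly rough covariate can tend to zero under infill. The effect also resembles locking in finite element methods (Babuška and Suri, 1992). In our setting the regression space grows and can approximate the true mean arbitrarily well, the responses may be discrete, and the kernel is estimated.

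Section 2 specifies the model and the estimator. Section 3 states the results, and Section 4 gives examples. Section 5 discusses their scope. The proofs are in the appendices.

## 2 Generalized Gaussian process functional regression model

### 2.1 The Model

Let $t_i=i/n$ for $i=1,\ldots,n$. Let $\tau_1,\ldots,\tau_M$ be independent $GP(0,k_{\theta_0})$ processes on $[0,1]$, and put $f_m=\mu+\tau_m$. Given these processes, the observations $z_{mi}$ are independent, with density $\exp\{z\alpha-b(\alpha)\}$ at $\alpha=f_m(t_i)$ with respect to a fixed base measure. We consider
$$
b(\alpha)=m_0\log(1+e^\alpha),\qquad b(\alpha)=e^\alpha,\qquad b(\alpha)=\alpha^2/2,
$$
which give the binomial, Poisson and unit-variance normal families. We assume the following.

**(C1)** The mean satisfies $\mu\in C^\infty[0,1]$.

**(C2)** The set $\Theta$ is compact and contains $\theta_0$. For some complex neighborhood $\mathcal U$ of $[0,1]$, the kernel $k_\theta(t,u)$ extends to a continuous function on $\Theta\times\mathcal U^2$ that is holomorphic in $(t,u)$.

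**(C3)** Each $k_\theta$ is the sum of a positive semidefinite kernel and a stationary kernel whose spectral density is at least $c_\theta\exp(-\omega^2/c_\theta)$, for some $c_\theta>0$.

The kernel of Wang and Shi,
$$
k_\theta(t,u)=v_1\exp\{-w_1(t-u)^2/2\}+a_1tu, \tag{2}
$$
satisfies (C2) and (C3) on every compact subset of $\{v_1>0,\ w_1>0,\ a_1\ge0\}$. We write $H_\theta$ for the reproducing kernel Hilbert space of $k_\theta$, $\|\cdot\|_\theta$ for its norm, and $K=(k_\theta(t_i,t_j))$. The matrix $K$ is nonsingular by (C3).

### 2.2 Empirical Bayesian Learning

Fix $r\ge2$. Let $S_D$ be the splines of degree $r-1$ with simple knots at $j/D$, so that $\dim S_D=D+r-1$. Let $\mathcal P$ be the polynomials of degree below $r$. Put
$$
L_m(f)=\sum_{i=1}^n\{z_{mi}f(t_i)-b(f(t_i))\}.
$$
The exact marginal log-likelihood of curve $m$ at a candidate mean $s$ is
$$
l_m(s,\theta)=\log\int e^{L_m(s+\tau)}\,dN(0,K)(\tau). \tag{3}
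$$
To define its Laplace approximation, let
$$
J_m(s,\theta)=\max_{\varphi\in H_\theta}\{L_m(s+\varphi)-\tfrac12\|\varphi\|_\theta^2\},
$$
with maximizer $\tilde\tau_m$. Let $W_m=\operatorname{diag}\{b''(s(t_i)+\tilde\tau_m(t_i))\}$ and $\Gamma_m=\log|I+KW_m|$. The approximation is
$$
l_m(s,\theta)=J_m(s,\theta)-\tfrac12\Gamma_m. \tag{4}
$$

Throughout, $l=\sum_m l_m$ is formed from either (3) or (4), and $(\hat\mu,\hat\theta)$ is any measurable maximizer of $l$ over $S_D\times\Theta$. With probability tending to one, maximizers exist for all $D\le n^{1/3}$ (Lemma 2). The BIC of Wang and Shi selects
$$
\hat D\in\arg\min_{1\le D\le n^{1/3}}\Big\{-2\max_{S_D\times\Theta}l+D\log M\Big\}. \tag{5}
$$

## 3 Consistency

All limits are taken as $M,n\to\infty$ with $1\le D\le n^{1/3}$. Consistency means that $\|\hat\mu-\mu\|_\infty\to0$ in probability.

Let $w(t)=E\,b''(f_1(t))$. Let $c_r=|\mathsf B_{2r}|/(2r)!$, where $\mathsf B_{2r}$ is a Bernoulli number. Define
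$$
g_{\lambda,\theta}=\arg\min_{\varphi\in H_\theta}\Big\{\|\varphi\|_\theta^2+\lambda c_r\int_0^1w\,(\mu^{(r)}-\varphi^{(r)})^2\,dt\Big\}. \tag{6}
$$
Write $\bar\tau=M^{-1}\sum_m\tau_m$. Then $\mu+\bar\tau$ is the estimator one would get by averaging fully observed latent curves.

**Theorem 1:** Assume (C1)–(C3). If $D$ is nonrandom and $\lambda=O(1)$, then for every $\gamma>0$,
$$
\|\hat\mu-(\mu+\bar\tau)+g_{\lambda,\hat\theta}\|_\infty=o_P(\lambda+M^{-1/2})+O_P(n^{-1/3+\gamma}).
$$
If $\mu\notin\mathcal P$, then $\|g_{\lambda,\theta}\|_\infty\asymp\lambda$ uniformly in $\theta\in\Theta$.

**Theorem 2:** Assume (C1)–(C3). If $D$ is nonrandom and $\lambda\to\infty$, then
$$
\inf_{q\in\mathcal P}\|\hat\mu-q\|_\infty\to0\quad\text{in probability}. \tag{7}
$$

Every sequence has a subsequence to which one of these theorems applies. This gives the following characterization.

**Corollary 1:** Assume (C1)–(C3), let $\mu\notin\mathcal P$, and let $D$ be nonrandom.

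(i) The estimator $\hat\mu$ is consistent if and only if $D/n^{1/(2r)}\to\infty$.

(ii) Suppose also that $M\le n^{2/3-\gamma}$ for some $\gamma>0$. Then $\|\hat\mu-(\mu+\bar\tau)\|_\infty=o_P(M^{-1/2})$ if and only if $D/(n\sqrt M)^{1/(2r)}\to\infty$. In that case $\sqrt M(\hat\mu-\mu)$ converges weakly in $C[0,1]$ to $GP(0,k_{\theta_0})$.

The next theorem includes the data-driven choice of $D$.

**Theorem 3:** Assume (C1)–(C3), let $\mu\notin\mathcal P$, and choose $D$ by (5). Then $\hat\mu$ is consistent if and only if
$$
n=o\{(M/\log M)^{2r}\}.
$$
If $n/(M/\log M)^{2r}\to\infty$, then (7) holds.

The three theorems are proved in Appendices C, D and E.

**Remark 1.** Although the estimator has no roughness penalty, (6) shows that it behaves as if it had one. The weight $\lambda c_r$ of this penalty increases with $n$ and does not decrease with $M$.

**Remark 2.** The results do not require $\hat\theta$ to be consistent. Taking $\Theta=\{\theta_0\}$ shows that the failure also occurs when the kernel is known and the likelihood is exact.

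**Remark 3.** The fit to individual curves does not reveal the failure. For every nonrandom sequence $D$, the quantity $\mathcal E/n$ of Appendix B tends to zero in probability. It bounds the average Kullback–Leibler divergence between the true and fitted response distributions at the design points. The fitted processes compensate for the error in $\hat\mu$.

## 4 Examples

**(i) Linear and cubic splines.** The conditions of Section 3 take the following form.

| | Linear ($r=2$) | Cubic ($r=4$) |
|---|---|---|
| Consistency | $D\gg n^{1/4}$ | $D\gg n^{1/8}$ |
| Equivalence in Corollary 1(ii) | $D\gg n^{1/4}M^{1/8}$ | $D\gg n^{1/8}M^{1/16}$ |
| Consistency with BIC | $n\ll(M/\log M)^4$ | $n\ll(M/\log M)^8$ |
| Constant $c_r$ | $1/720$ | $1/1209600$ |

In particular, $D=\lfloor n^{1/3}\rfloor$ gives consistency at all relative rates of $M$ and $n$.

**(ii) Binary curves.** The first simulation model of Wang and Shi has a logit link, kernel (2) and mean $0.8\sin^3(t/2)$ on $[-4,4]$. After rescaling time it satisfies (C1)–(C3). If cubic splines are used with $D=o(n^{1/8})$, the distance from $\hat\mu$ to the cubic polynomials tends to zero. This remains true when $D\to\infty$ and $M$ grows exponentially in $n$.

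**(iii) Comparison with least squares.** Take normal responses, cubic splines, $M=n$ and $D=\lfloor n^{1/10}\rfloor$. Ordinary least squares is consistent, by Lemma 1(i) and (iv) below. Maximum likelihood with the true covariance is inconsistent for every $\mu\in C^\infty$ outside $\mathcal P$.

## 5 Discussion

We have obtained necessary and sufficient conditions for consistency of the spline mean estimator in model (1), with a prescribed number of knots and with BIC. With an analytic kernel, the number of knots must be matched to the sampling density of each curve. A rule that depends only on the number of curves fails once the sampling is dense enough.

The results are asymptotic. The constant $c_4$ is small, and we do not claim that the bias is appreciable in the numerical examples of Wang and Shi. Formula (6) gives its leading term for any particular mean and kernel.

We have not treated kernels of finite smoothness, irregular designs, unknown dispersion, or covariates other than time. The Matérn family is of particular interest, since splines belong to its reproducing kernel Hilbert space when the smoothness is low.

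## Appendix A. Notation and preliminary bounds

Fix a sufficiently small $\gamma>0$. Put $A=\lceil n^\gamma\rceil$ and fix an integer $N\ge4r+2+10/\gamma$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $X=O_P(A^jY)$ for some $j$ depending only on $r$. Constants $c,C$ may depend on $\gamma$ and the model, but not on $M,n,D,\theta$. We abbreviate "with probability tending to one" to w.h.p.

A bar, or $\operatorname{ave}$, denotes an average over $m$. Put $w_m=b''(f_m)$ and $\varepsilon_m(t_i)=z_{mi}-b'(f_m(t_i))$. By (C2), every $C^j$ norm of $\tau_m$ has Gaussian tails. Hence $\|\bar\tau\|_{C^N}=O_P(M^{-1/2})$, and $\bar w\to w>0$ in $C^N$ in probability.

Let $\langle F,G\rangle=n^{-1}\sum_iF(t_i)G(t_i)$. Write $|\cdot|_1$ and $|\cdot|_2$ for the corresponding empirical norms, and put $|F|_w^2=\langle\bar wF,F\rangle$. Distances to function spaces are in the supremum norm. The Jackson, Markov and spline approximation inequalities used below can be found in DeVore and Lorentz (1993).

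**The exponential family.** Let
$$
B(x;\alpha)=b(\alpha+x)-b(\alpha)-b'(\alpha)x,\qquad \varrho(x)=\min(x^2,|x|).
$$
All three families satisfy $|b'''|\le b''$, the self-concordance property used by Bach (2010). Integrating this inequality gives
$$
\tfrac13b''(\alpha)\varrho(x)\le B(x;\alpha)\le\tfrac12b''(\alpha)x^2e^{|x|},\qquad
|b'(\alpha+x)-b'(\alpha)-b''(\alpha)x|\le B(x;\alpha), \tag{8}
$$
$$
b''(\alpha+x)\le b''(\alpha)(1+|x|)+B(x;\alpha)\le2b''(\alpha)+4B(x;\alpha). \tag{9}
$$
Since $B(x+y;\alpha)-B(x;\alpha)=y\{b'(\alpha+x)-b'(\alpha)\}+B(y;\alpha+x)$, it follows that for $|y|\le1$,
$$
B(x+y;\alpha)-B(x;\alpha)\le b''(\alpha)(xy+\tfrac12y^2)+C|y|\{B(x;\alpha)+b''(\alpha)y^2\}. \tag{10}
$$

**Piecewise polynomials.** For $d\le n^{1/3}$, let $V_d$ be the piecewise polynomials of degree below $N$ on $Ad$ equal cells. Then $V_1+S_d\subset V_d$. Each cell contains at least $\sqrt n$ design points, so the empirical and Lebesgue norms are equivalent on $V_d$, cell by cell.

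Taylor's theorem and Markov's inequality give
$$
\operatorname{dist}(F,V_1)\le Cn^{-10}\|F\|_{C^N},\qquad
\|F\|_{C^r}\le CA^{r+1}|F|_1+Cn^{-10}\|F\|_{C^N}. \tag{11}
$$
A member of $V_d$ exceeds half its maximum modulus on a fixed fraction of some cell. Therefore
$$
\|F\|_\infty\le C\{\operatorname{dist}(F,V_d)+\sqrt x+x\},\qquad x=Ad\,|\varrho(F)|_1. \tag{12}
$$

**The kernel.** Cauchy's estimates and the reproducing property yield
$$
\|\varphi^{(j)}\|_\infty\le C^{j+1}j!\,\|\varphi\|_\theta,\qquad j\ge0. \tag{13}
$$
A function in the unit ball of $H_\theta$ that vanishes at $j\ge N$ equally spaced nodes is thus bounded by $Cj^{-N}$. Conditioning on these nodes splits $k_\theta$ into a kernel of rank $j$ and a kernel with diagonal at most $Cj^{-2N}$.

For diagonal $W\ge0$, this gives $\log|I+KW|\le j\log(1+C\operatorname{tr}W)+Cj^{-2N}\operatorname{tr}W$. Taking $j\asymp(1+\operatorname{tr}W)^{\gamma/2}$, we obtain
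$$
\Gamma_m\le C(1+\operatorname{tr}W_m)^\gamma. \tag{14}
$$

Extend $\mu$ to a function in $C_c^\infty(\mathbb R)$ and truncate its Fourier transform at $(\log n)^{1/3}$. By (C3), the resulting function $\varphi_0$ satisfies
$$
\|\varphi_0\|_{\theta_0}^2\le CA,\qquad \|\mu-\varphi_0\|_{C^r}\le C_q(\log n)^{-q}\quad\text{for every }q. \tag{15}
$$
Fourier truncation also shows that $\mu$ lies in the $C^r$ closure of every $H_\theta$. Finite kernel sums are dense in $H_\theta$ and depend continuously on $\theta$. By compactness, for each $\delta>0$ there is $C_\delta$ such that every $\theta$ admits
$$
\varphi_1=\sum_j\beta_jk_\theta(\cdot,u_j),\qquad \sum_j|\beta_j|\le C_\delta,\qquad \|\mu-\varphi_1\|_{C^r}\le\delta. \tag{16}
$$

**The two likelihoods.** Fix $(s,\theta)$. In case (3), let $Q_m$ be the posterior law of $\tau$ at the design points. In case (4), let $Q_m$ be the point mass at $\tilde\tau_m$.

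In both cases the mean of $Q_m$ is interpolated by a function $h_m\in\operatorname{span}\{k_\theta(\cdot,t_i)\}$ satisfying
$$
\langle h_m,\varphi\rangle_\theta=n\langle\varphi,\ z_m-E_{Q_m}b'(s+\tau)\rangle,\qquad\varphi\in H_\theta. \tag{17}
$$
This follows from Gaussian integration by parts in the first case and from stationarity in the second. Moreover,
$$
J_m-C\Gamma_m\le l_m\le E_{Q_m}L_m(s+\tau)-\tfrac12\|h_m\|_\theta^2. \tag{18}
$$

For (4), these inequalities are immediate. For (3), we use the variational formula, as in Seeger et al. (2008):
$$
l_m=\max_Q\{E_QL_m(s+\tau)-\mathrm{KL}(Q,N(0,K))\}. \tag{19}
$$
The maximum is attained at $Q_m$. If $Q$ has mean $h$, its divergence equals $\frac12h^TK^{-1}h$ plus the divergence of its centered version. This proves the upper bound.

For the lower bound take $Q=N(\tilde\tau_m,\Sigma_m)$, where $\Sigma_m=(K^{-1}+W_m)^{-1}$. Its divergence is at most $\frac12\|\tilde\tau_m\|_\theta^2+\frac12\Gamma_m$. By (8), $E_QL_m(s+\tau)\ge L_m(s+\tilde\tau_m)-C\operatorname{tr}(\Sigma_mW_m)$. Finally, $\operatorname{tr}(\Sigma_mW_m)\le\Gamma_m$.

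**The spline projection.** Let $P_D$ be the orthogonal projection onto $S_D$ for $|\cdot|_w$, and put $\zeta=\bar\varepsilon/\bar w$. Define
$$
a_D(F,\varphi)=n\langle\bar w(F-P_DF),\varphi-P_D\varphi\rangle,\qquad
a_\infty(F,\varphi)=c_r\int_0^1wF^{(r)}\varphi^{(r)}dt,
$$
$$
Z_D(\varphi)=n\langle\bar\varepsilon,\varphi-P_D\varphi\rangle .
$$

**Lemma 1:**

(i) W.h.p., the $P_D$ are uniformly bounded in the supremum norm. In particular, $\|F-P_DF\|_\infty\le CD^{-r}\|F\|_{C^r}$.

(ii) As $D\to\infty$, $a_D/\lambda\to a_\infty$ in probability, uniformly on compact subsets of $C^r\times C^r$.

(iii) For nonrandom $D$, $\sup_{\|\varphi\|_{C^{r+2}}\le1}|Z_D(\varphi)|=O_P(\sqrt{\lambda/M})$.

(iv) We have $\max_D Mn|P_D\zeta|_w^2/D=O_P(1)$. W.h.p., for all $D$ and $\varphi$,
$$
|Z_D(\varphi)|\le A\{a_D(\varphi,\varphi)/M\}^{1/2}+n^{-5}\|\varphi\|_{C^N}.
$$

*Proof.* (i) The weighted Gram matrix of the B-splines is banded, with eigenvalues of order $1/D$. The inverse of a well-conditioned banded matrix has geometrically decaying entries (Demko, 1977). The inverse Gram matrix therefore has absolute row sums $O(D)$, which proves (i).

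(ii) Let $\mathsf B_r(\cdot)$ be the periodic Bernoulli polynomial, and put $\psi(t)=F^{(r)}(t)\mathsf B_r(Dt)/r!$. For $F\in C^r$ there are $s_D\in S_D$ with
$$
\|F-s_D-D^{-r}\psi\|_\infty=o(D^{-r});
$$
see Barrow and Smith (1978) and Zhou et al. (1998).

Each interior B-spline is orthogonal in $L^2$ to $\mathsf B_r(D\,\cdot)$, because its translates sum to one. Its weighted empirical inner product with $\psi$ is therefore $o(1/D)$, uniformly. The boundedly many boundary B-splines give $O(1/D)$. Hence $|P_D\psi|_w\to0$, and so $|D^r(F-P_DF)-\psi|_w\to0$.

Since $\int_0^1\mathsf B_r(t)^2dt=(r!)^2c_r$, the forms converge pointwise. They are uniformly bounded on $C^r$ by (i), so they converge uniformly on compact sets.

(iii) Given the processes, $Z_D(\varphi)$ has mean zero and variance $a_D(\varphi,\varphi)/M$. Extend $\varphi$ to a function of period 2 with comparable $C^{r+2}$ norm. Its $j$-th Fourier coefficient is $O((1+|j|)^{-r-2})$. The value of $Z_D$ at the $j$-th Fourier function has conditional standard deviation $O(|j|^r\sqrt{\lambda/M})$. Summing over $j$ proves (iii).

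(iv) Given the processes, the variables $X_i=\bar\varepsilon(t_i)\{M/\bar w(t_i)\}^{1/2}$ are independent and standardized. Their conditional moments of each fixed order are $O_P(1)$, uniformly in $i$. For an orthogonal projection $\Pi$ of rank $d$, the inequality of Whittle (1960) bounds the $q$-th conditional absolute moment of $X^T\Pi X-d$ by $O_P(1)\,d^{q/2}$.

Taking $q=4$ and summing the tail probabilities over $D$ gives the first assertion. For the second, the space $(I-P_D)V_1$ has dimension at most $AN$. Taking $q$ large, the projection of $\zeta$ onto this space has squared norm at most $A^2/(Mn)$ for all $D$, w.h.p. This proves the bound for $\varphi\in V_1$ without the last term, and (11) extends it to $C^N$. $\square$

## Appendix B. Bounds for the fitted curves

For $s\in S_D$ and $\theta\in\Theta$, put $\Delta_m=s+h_m-f_m$ and $g=\bar h$. Define
$$
\mathcal B_m=E_{Q_m}|B(s+\tau-f_m;f_m)|_1,\qquad
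\mathcal E=\operatorname{ave}\{n\mathcal B_m+\|h_m\|_\theta^2\},\qquad l_*=\sum_mL_m(f_m).
$$
By Jensen's inequality, $\mathcal B_m\ge|B(\Delta_m;f_m)|_1$. With $G=\operatorname{ave}\{w_m(\bar\Delta-\Delta_m)\}/\bar w$, we have
$$
s=\mu+\bar\tau-g+\bar\Delta,\qquad \operatorname{ave}(w_m\Delta_m)=\bar w(\bar\Delta-G). \tag{20}
$$

**Lemma 2:**

(i) W.h.p., simultaneously for all $D\le n^{1/3}$, $s\in S_D$ and $\theta\in\Theta$,
$$
\{l(s,\theta)-l_*\}/M\le-\mathcal E/3+CA^3(1+D/M),\qquad |s|_1\le C(1+\mathcal E).
$$
In particular, $l$ attains its maximum on $S_D\times\Theta$. In case (4), the bound also holds with $\sum_mJ_m$ in place of $l$.

(ii) Let $s_0$ and $\varphi\in H_{\theta_0}$ be nonrandom, with $R_0=n\|\mu-s_0-\varphi\|_\infty^2+\|\varphi\|_{\theta_0}^2=O(n)$. Then
$$
\{l(s_0,\theta_0)-l_*\}/M\ge-O_P(R_0+A).
$$

*Proof.* (i) By (18),
$$
(l-l_*)/M\le\operatorname{ave}\{n\langle\varepsilon_m,\Delta_m\rangle-n\mathcal B_m-\tfrac12\|h_m\|_\theta^2\}. \tag{21}
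$$
Let $\Pi_d$ be the unweighted empirical projection onto $V_d$, and put
$$
\xi_m^d=\Pi_1(\varepsilon_m-\bar\varepsilon)+\Pi_d\bar\varepsilon .
$$
Taking suprema of residuals over the design points, define
$$
U_m=e^{\|\tau_m\|_\infty}+\|\tau_m\|_{C^N}+\|\varepsilon_m\|_\infty+\|\bar\varepsilon\|_\infty+\max_{d\le n^{1/3}}\Big(\frac{n}{1+d/M}\Big)^{1/2}\|\xi_m^d\|_\infty .
$$
The rows of $\Pi_d$ have squared length at most $CAd/n$. The Marcinkiewicz–Zygmund inequality, applied conditionally on the processes, gives $(EU_m^q)^{1/q}\le C_qn^{2/q}A^{1/2}$ for all $q\ge2$.

Call curve $m$ *good* if $U_m\le A$, and *bad* otherwise. For all fixed $j$ and $q$,
$$
\operatorname{ave}\{U_m^j1(m\text{ bad})\}=O_P(n^{-q}). \tag{22}
$$
This requires no relation between $M$ and $n$.

Each $\varepsilon_m-\xi_m^D$ is orthogonal to $V_1$, and their average is orthogonal to $S_D$. By (11) and (13), replacing $\varepsilon_m$ with $\xi_m^D$ in (21) costs at most $(1+\mathcal E)/n$, w.h.p.

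On a good curve, $w_m\ge c/A$ and $|\xi_m^D|\le w_m/6$ for large $n$. Applying (8) separately where $|\Delta_m|\le1$ and where $|\Delta_m|>1$ gives
$$
n\langle\xi_m^D,\Delta_m\rangle\le\tfrac12n\mathcal B_m+CA^3(1+D/M).
$$

It remains to control the bad curves. W.h.p., at least half of all curves have $\|\tau_m\|_{C^N}\le C$. One of these satisfies $n\mathcal B_m+\|h_m\|_\theta^2\le2\mathcal E$. For that curve, (8) gives
$$
\|f_m\|_{C^N}\le C,\qquad \|h_m\|_\theta^2\le2\mathcal E,\qquad |\Delta_m|_1\le C\{(\mathcal E/n)^{1/2}+\mathcal E/n\}. \tag{23}
$$
Thus $|s|_1\le C(1+\mathcal E)$. Since $\|s\|_\infty\le CD|s|_1$, every curve satisfies
$$
\|\Delta_m\|_\infty\le C\{D(1+\mathcal E)+\|h_m\|_\theta+U_m\}. \tag{24}
$$
By (22), (24) and the Cauchy–Schwarz inequality, the bad curves contribute at most $(1+\mathcal E)/n$ to the noise term in (21), w.h.p. This proves the inequalities. Existence of a maximizer follows from continuity and coercivity.

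(ii) Let $\tau_m^0$ be the conditional mean of $\tau_m$ given its values at $AN$ equally spaced nodes. Then $E\|\tau_m^0\|_{\theta_0}^2=AN$, and $\tau_m-\tau_m^0$ has variance at most $Cn^{-10}$.

Insert $\varphi+\tau_m^0$ in the definition of $J_m$. By (8), the divergence and penalty terms have expectation $O(R_0+A)$. The term linear in $\varepsilon_m$ has second moment $O(R_0+1)$. Hence
$$
\operatorname{ave}\{J_m-L_m(f_m)\}\ge-O_P(R_0+A).
$$
In all three families, $b''(\alpha)\le C(1+z^2)+2\{b(\alpha)-z\alpha\}$ for every possible response $z$. Therefore $\operatorname{tr}W_m\le C\sum_i(1+z_{mi}^2)-2J_m$, and $\operatorname{ave}\operatorname{tr}W_m=O_P(n)$. Now apply (14) and (18). $\square$

**Lemma 3:** Let $D$, $s\in S_D$, $\theta$ and $R$ be possibly random, with $1\le R\le Cn^{1/3}$ and $\mathcal E\prec R$. Put $\eta=(R/n)^{1/2}$. Then
$$
\operatorname{ave}\|\Delta_m\|_\infty\prec\sqrt D\,\eta,\qquad |\bar\Delta|_2\prec\eta,\qquad \|G\|_{C^r}\prec\eta,\qquad \|G\|_{C^N}\prec\sqrt R.
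$$
The proportion of curves that are bad or have $\|\Delta_m\|_\infty>1$ is $O_\prec(D\eta^2)$. In case (4), $\operatorname{ave}\operatorname{tr}W_m=O_P(n)$.

*Proof.* By (22) and (24), the bad curves are negligible in each average of the $\Delta_m$ below. A good curve satisfies
$$
|\varrho(\Delta_m)|_1\le CA\mathcal B_m,\qquad \operatorname{dist}(\Delta_m,V_D)\le Cn^{-10}(A+\|h_m\|_\theta).
$$
Since $D\eta^2\le Cn^{-1/3}$, inequality (12) gives the first bound. Together with Markov's probability inequality, it also gives the bound on the proportion.

The function $\varrho$ is within a factor of two of a convex function. Hence $|\varrho(\bar\Delta)|_1\prec\eta^2$. As $\|\bar\Delta\|_\infty\le1$ w.h.p., the second bound follows.

We also have $\operatorname{ave}|\Delta_m|_1\prec\eta$. The spline cancels from
$$
\bar\Delta-\Delta_m=g-h_m-\bar\tau+\tau_m,
$$
so (11) applies to this difference. Since $\|w_m\|_{C^r}\le CU_m^{r+1}$, we get $\|G\|_{C^r}\prec\eta$. The $C^N$ bound follows from (13), Cauchy–Schwarz and the finite moments of $\|w_m\|_{C^N}$. The last assertion follows from (9). $\square$

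## Appendix C. The likelihood equation and proof of Theorem 1

From now on, the quantities of Appendix B are evaluated at $(\hat\mu,\hat\theta)$ unless stated otherwise.

**Lemma 4:** Let $D$ be possibly random, with $\lambda\le n^{1/3}$. Suppose that $\mathcal E\prec R$ for $R=1+\lambda+D/M$. Put $\delta_n=\{(D+\lambda)R/n\}^{1/2}$, so that $\delta_n\le Cn^{-1/6}$. Then $\|\bar\Delta\|_\infty\prec\delta_n$ and, uniformly in $\varphi\in H_{\hat\theta}$,
$$
\langle g,\varphi\rangle_{\hat\theta}=a_D(\mu+\bar\tau-g,\varphi)+Z_D(\varphi)+O_\prec\{(1+\sqrt\lambda)\delta_n\}\|\varphi\|_{\hat\theta}. \tag{25}
$$

*Proof.* The first assertion follows from Lemma 3. For the second, let $\|\varphi\|_{\hat\theta}=1$, $u=P_D\varphi$ and $v=\varphi-u$. Then $\|v\|_\infty\le CD^{-r}$.

The derivative of $l$ in the direction $u\in S_D$ vanishes. Combining this with (17) gives
$$
\langle g,\varphi\rangle_{\hat\theta}=n\operatorname{ave}\langle v,z_m-E_{Q_m}b'(\hat\mu+\tau)\rangle+\tfrac12\operatorname{ave}\partial_u\Gamma_m, \tag{26}
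$$
where the last term is present only in case (4).

By (8), $z_m-E_{Q_m}b'(\hat\mu+\tau)$ differs from $\varepsilon_m-w_m\Delta_m$ by at most $\mathcal B_m$ in $|\cdot|_1$. Use (20) and the orthogonality relation $\langle\bar wv,\hat\mu\rangle=0$. The first term on the right of (26) becomes
$$
Z_D(\varphi)+a_D(\mu+\bar\tau-g+G,\varphi)+O(D^{-r}\mathcal E).
$$
By Lemmas 1 and 3, $|a_D(G,\varphi)|\prec\lambda\eta$. Also $\lambda\eta+D^{-r}R\le C\sqrt\lambda\,\delta_n$. This proves (25) in case (3).

In case (4), put $\sigma_m^2=\max_i(\Sigma_m)_{ii}$. The vector $\tilde f=s+\tilde\tau_m$ solves $\tilde f=s+K\{z_m-b'(\tilde f)\}$. Differentiating gives
$$
\partial_u\tilde f=\Sigma_mK^{-1}\varphi-v+\Sigma_mW_mv.
$$
Now use Cauchy–Schwarz, $|b'''|\le b''$ and $\operatorname{tr}(\Sigma_mW_m)\le\Gamma_m$. They yield
$$
|\partial_u\Gamma_m|\le\Gamma_m\|\partial_u\tilde f\|_\infty
\le C\Gamma_m\{\sigma_m+D^{-r}+\sigma_mD^{-r}(\operatorname{tr}W_m)^{1/2}\}.
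$$

The number $\sigma_m$ is the largest value at a design point of a function $\psi$ with $\|\psi\|_{\hat\theta}^2+\psi^TW_m\psi\le1$. It is always at most $C$. If $m$ is good and $\|\Delta_m\|_\infty\le1$, then $W_m\ge(c/A)I$, and (11) gives $\sigma_m\le CA^{r+2}n^{-1/2}$. Thus $\operatorname{ave}\sigma_m^2\prec D\eta^2$, by Lemma 3.

Hölder's inequality, (14) and $\operatorname{ave}\operatorname{tr}W_m=O_P(n)$ now give
$$
\operatorname{ave}|\partial_u\Gamma_m|\prec D^{-r}+(1+\sqrt\lambda)\sqrt D\,\eta\le C(1+\sqrt\lambda)\delta_n.\qquad\square
$$

For nonrandom $D$, the hypothesis on $\mathcal E$ always holds. Indeed, Lemma 2(ii) applies with $\varphi=0$ and a best spline approximation $s_0$ to $\mu$, giving $R_0\le C\lambda$. Lemma 2(i) then gives $\mathcal E\prec1+\lambda+D/M$.

*Proof of Theorem 1.* Write $g_*=g_{\lambda,\hat\theta}$. The equation for the minimizer in (6) is
$$
\langle g_*,\varphi\rangle_{\hat\theta}=\lambda a_\infty(\mu-g_*,\varphi). \tag{27}
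$$
Taking $\varphi=g_*$ shows that $\|g_*\|_{\hat\theta}\le C\lambda$.

Subtract (27) from (25) and take $\varphi=g-g_*$. Then
$$
\|\varphi\|_{\hat\theta}^2+a_D(\varphi,\varphi)
=(a_D-\lambda a_\infty)(\mu-g_*,\varphi)+a_D(\bar\tau,\varphi)+Z_D(\varphi)+O_\prec(\delta_n)\|\varphi\|_{\hat\theta}.
$$
By (13), the unit balls of the $H_\theta$ lie in one compact subset of $C^r$. Lemma 1 therefore gives
$$
\|g-g_*\|_{\hat\theta}=o_P(\lambda)+O_P(\sqrt{\lambda/M})+O_\prec(\delta_n).
$$
Here $\sqrt{\lambda/M}\le M^{-1/4}(\lambda+M^{-1/2})$ and $\delta_n\le C(n^{-1/3}+n^{-1/6}M^{-1/2})$. Since $\gamma$ is arbitrarily small, the expansion follows from (20).

It remains to bound $\|g_*\|_\infty$ from below, for an arbitrary value of $\hat\theta$. If $\mu\notin\mathcal P$, choose $\varphi_1$ in (16) with $a_\infty(\mu,\varphi_1)\ge c>0$. The reproducing property gives $|\langle g_*,\varphi_1\rangle_{\hat\theta}|\le C\|g_*\|_\infty$. Interpolation between $C^0$ and $C^{2r}$ gives $\|g_*\|_{C^r}\le C(\lambda\|g_*\|_\infty)^{1/2}$. Hence (27) implies
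$$
C\|g_*\|_\infty\ge\lambda\{c-C(\lambda\|g_*\|_\infty)^{1/2}\}.
$$
Since $\lambda$ is bounded, this forces $\|g_*\|_\infty\ge c'\lambda$. $\square$

## Appendix D. Proof of Theorem 2

The next lemma shows that a spline very close to a smooth function must be close to a polynomial. It allows part of the smooth function to have a large norm in $H_\theta$.

**Lemma 5:** Suppose that $\lambda\ge1$ and that $p$ is an integer with $3r+3\le p\le2\log n$. For $s\in S_D$, $F\in C^N$ and $\varphi\in H_\theta$,
$$
\operatorname{dist}(s,\mathcal P)\le Cp^{3r+1}D^r|s-F-\varphi|_1+\frac{C\|F\|_{C^N}}{pD}+C\{(3D)^{-p}+n^{-5}\}\|\varphi\|_\theta .
$$

*Proof.* Let $\mathsf P_{2p}$ be the Jacobi polynomial of degree $2p$ for the weight $(1-x^2)^r$. On $[-1,1]$, put
$$
\vartheta(x)=(1-x^2)^r\,\mathsf P_{2p}(x)/\mathsf P_{2p}(0).
$$
Then $\vartheta(0)=1$, and $\vartheta$ vanishes to order $r$ at both endpoints. It is orthogonal to the polynomials of degree below $p$. We have $\|\mathsf P_{2p}\|_\infty\le Cp^r$ and $|\mathsf P_{2p}(0)|\ge cp^{-1/2}$ (Szegő, 1975). Markov's polynomial inequality then gives $\|\vartheta\|_{C^r}\le Cp^{3r+1}$.

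For a large constant $\Omega\ge2$ and $1\le j<D$, let $\vartheta_j(t)=\vartheta(\Omega(Dt-j))$, extended by zero. These functions have non-overlapping supports in $[0,1]$. Integration by parts shows that the jump of $s^{(r-1)}$ at $j/D$ equals
$$
(-1)^r\int s\,\vartheta_j^{(r)}=(-1)^r\int(s-F-\varphi)\vartheta_j^{(r)}+\int F^{(r)}\vartheta_j+\int\varphi^{(r)}\vartheta_j .
$$
By the truncated power representation, $\operatorname{dist}(s,\mathcal P)$ is at most the sum of the absolute jumps.

The first integrals sum in absolute value to at most $Cp^{3r+1}D^r\|s-F-\varphi\|_{L^1}$. By (11) and norm equivalence on $V_D$,
$$
\|s-F-\varphi\|_{L^1}\le C|s-F-\varphi|_1+Cn^{-10}(\|F\|_{C^N}+\|\varphi\|_\theta).
$$
In the other two integrals we may subtract any polynomial of degree below $p$. On each support, Jackson's inequality approximates $F^{(r)}$ within $C(pD)^{-3r-2}\|F\|_{C^N}$. By (13), Taylor's theorem approximates $\varphi^{(r)}$ within $C(6D)^{-p}\|\varphi\|_\theta$, provided that $\Omega$ is large enough. Summing over $j$ and using $D^r\le\sqrt n$ completes the proof. $\square$

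*Proof of Theorem 2.* By passing to subsequences, it suffices to consider two cases.

*Case 1: $\lambda\le n^{1/3}$.* Let $\delta$ in (16) decrease sufficiently slowly. This gives $\varphi_1\in H_{\hat\theta}$ with $\|\varphi_1\|_{\hat\theta}=o(\sqrt\lambda)$ and $\|\mu-\varphi_1\|_{C^r}=o(1)$. Taking $\varphi=g-\varphi_1$ in (25) gives
$$
\|\varphi\|_{\hat\theta}^2+a_D(\varphi,\varphi)
=-\langle\varphi_1,\varphi\rangle_{\hat\theta}+a_D(\mu+\bar\tau-\varphi_1,\varphi)+Z_D(\varphi)+o_P(\sqrt\lambda)\|\varphi\|_{\hat\theta}.
$$
By Cauchy–Schwarz and Lemma 1, the left side is $o_P(\lambda)$. With $F_*=\mu+\bar\tau-g$, it follows that
$$
\|g\|_{\hat\theta}=o_P(\sqrt\lambda),\qquad |F_*-P_DF_*|_1=o_P(D^{-r}).
$$
Here $D\to\infty$ and $D^{-r}\sqrt\lambda=\lambda/\sqrt n\to0$. Apply Lemma 5 to $P_DF_*$, with $F=\mu+\bar\tau$, $\varphi=-g$ and $p=3r+3$. It gives $\operatorname{dist}(P_DF_*,\mathcal P)=o_P(1)$. Finally,
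$$
\|\hat\mu-P_DF_*\|_\infty\le\|\bar\Delta\|_\infty+CD^{-r}\|F_*\|_{C^r}=o_P(1).
$$

*Case 2: $\lambda>n^{1/3}$.* Here $D\le n^{1/6}$. Take $\varphi_0$ from (15), and let $s_0$ be a best spline approximation to $\mu-\varphi_0$. Lemma 2 gives
$$
\mathcal E=O_P\{\lambda(\log n)^{-2q}\}\quad\text{for every }q. \tag{28}
$$
The curve selected in (23) therefore satisfies $|\Delta_m|_1=O_P\{D^{-r}(\log n)^{-q}\}$ and $\|h_m\|_{\hat\theta}=O_P(\sqrt n)$. Apply Lemma 5 to $\hat\mu$, with $F=f_m$, $\varphi=-h_m$ and $p=\lceil\log n\rceil$. Taking $q=3r+2$ gives $\operatorname{dist}(\hat\mu,\mathcal P)=O_P(1/\log n)$. $\square$

## Appendix E. Proof of Theorem 3

Write $D=\hat D$ and $\lambda=n/\hat D^{2r}$. Define
$$
D_*=\Big(\frac{Mn}{\log M}\Big)^{1/(2r+1)},\qquad
\lambda_*=\frac n{D_*^{2r}}=\frac{D_*\log M}{M}=\Big\{n\Big(\frac{\log M}{M}\Big)^{2r}\Big\}^{1/(2r+1)}.
$$
We must show that $\hat\mu$ is consistent exactly when $\lambda_*\to0$, and that (7) holds when $\lambda_*\to\infty$.

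Let $d=\min(\lceil D_*\rceil,\lfloor n^{1/3}\rfloor)$ and $\kappa=n/d^{2r}+d\log M/M$. Then
$$
\kappa\le C(\lambda_*+n^{-1/3}),\qquad\lambda_*\le n^{1/5},\qquad d\ge n^{1/(2r+1)}.
$$
By (5), all $s'\in S_d$ and $\theta\in\Theta$ satisfy
$$
2\{l(s',\theta)-l(\hat\mu,\hat\theta)\}\le(d-D)\log M. \tag{29}
$$
Put $R=1+\kappa+D/M$, which is at most $Cn^{1/3}$. By (29) and Lemma 2, $l(\hat\mu,\hat\theta)\ge l_*-O_\prec(MR)$ and $\mathcal E\prec R$. Hence Lemma 3 applies.

*Step 1: a competing fit.* We move the common component $g$ out of the processes and into the mean. Put
$$
F=\mu+\bar\tau+G,\qquad Y=F+\zeta,\qquad s'=P_dY,
$$
and translate each $Q_m$ by $-g$. Every latent curve then changes by
$$
y=s'-\hat\mu-g=P_d\zeta-(F-P_dF)+G-\bar\Delta .
$$
Splines in $S_d$ satisfy $\|s\|_\infty\le C\sqrt d\,|s|_2$. With Lemmas 1 and 3, this gives $\|y\|_\infty\prec n^{-1/6}$ and $n|y|_w^2\prec R$.

By (20), $\bar\varepsilon-\operatorname{ave}(w_m\Delta_m)=\bar w(Y-g-\hat\mu)$. The translation decreases $\operatorname{ave}\|h_m\|_{\hat\theta}^2$ by $\|g\|_{\hat\theta}^2$. In case (3), inequality (10) and formula (19) therefore give
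$$
\frac2M\{l(s',\hat\theta)-l(\hat\mu,\hat\theta)\}\ge\|g\|_{\hat\theta}^2+n|Y-g-\hat\mu|_w^2-n|Y-s'|_w^2-O_\prec(n^{-1/6}R). \tag{30}
$$
In case (4), the same calculation proves (30) with $\sum_mJ_m$ in place of $l$.

By orthogonality,
$$
n|Y-g-\hat\mu|_w^2\ge n|\zeta|_w^2-n|P_D\zeta|_w^2+2Z_D(F-g)+a_D(F-g,F-g),
$$
$$
n|Y-s'|_w^2\le n|\zeta|_w^2+2Z_d(F)+a_d(F,F).
$$
Lemma 1(i) and (iv) now show that the right side of (30) is at least
$$
\|g\|_{\hat\theta}^2-O_P(D/M+\kappa)-O_\prec(M^{-1}+n^{-1/6}R). \tag{31}
$$

In case (4), it remains to compare the determinants. By (30) and (31), $\sum_mJ_m(s',\hat\theta)\ge l_*-O_\prec(MR)$. Lemmas 2 and 3 therefore also apply at $(s',\hat\theta)$. Denote the quantities at this point by primes, and put $x_m=\|\Delta_m-\Delta_m'\|_\infty$. Then $\operatorname{ave}x_m\prec n^{-1/6}$.

Since $e^{-x_m}W_m\le W_m'\le e^{x_m}W_m$, we have
$$
|\Gamma_m-\Gamma_m'|\le\min(1,x_m)\max(\Gamma_m,\Gamma_m').
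$$
By (14) and Hölder's inequality, the average of the right side is $O_\prec(n^{-1/6})$. Thus (30) holds for $l$ in both cases.

*Step 2: consequences of the comparison.* Combine (29)–(31). Since $\log M\to\infty$, the term $O_P(D/M)$ is absorbed by the BIC penalty. For small $\gamma$, the term $O_\prec(M^{-1})$ is $O_P(d/M)$. We obtain
$$
\|g\|_{\hat\theta}^2+D\log M/M=O_P(\lambda_*+n^{-1/7}). \tag{32}
$$
If $\lambda_*\to0$, then $g\to0$ uniformly in probability. Consistency follows from (20) and Lemma 3.

*Step 3: failure of consistency.* Suppose that $\lambda_*$ is bounded away from zero along a subsequence. Then (32) gives $D=O_P(D_*)$, and hence $\lambda_*/\lambda=O_P(1)$.

The proofs of Theorems 1 and 2 used a nonrandom $D$ only to bound $\mathcal E$ and $Z_D$. Both bounds have replacements here.

- The bound $\mathcal E\prec R$ gives $\mathcal E\prec1+\lambda+D/M$. On the event $\lambda>n^{1/3}$ it gives $\mathcal E\prec n^{1/5}$, which implies (28).
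- Since $M\lambda_*\ge n^{1/(2r+1)}$, Lemma 1(iv) gives, uniformly in $\varphi$,
$$
|Z_D(\varphi)|\le o_P(\sqrt\lambda)\{\|\varphi\|_{\hat\theta}^2+a_D(\varphi,\varphi)\}^{1/2}.
$$

If $\lambda_*\to\infty$, then $\lambda\to\infty$ in probability, and the proof of Theorem 2 gives (7).

In general, pass to a further subsequence along which $\lambda$ converges in distribution in $(0,\infty]$. There are then events, with probability bounded away from zero, on which $\lambda$ either stays in a fixed compact subset of $(0,\infty)$ or tends to infinity uniformly.

In the first case, the proof of Theorem 1 gives $\hat\mu=\mu-g_{\lambda,\hat\theta}+o_P(1)$ on these events, with $\|g_{\lambda,\hat\theta}\|_\infty\ge c$. In the second, the proof of Theorem 2 gives (7) on these events. Since $\mu\notin\mathcal P$, both conclusions exclude consistency. $\square$
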